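# Designing Auctions for More Bidders Than Were Observed: A Distribution-Free Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform often has to design an auction for $m$ bidders from past auctions that had only $k<m$ bidders. We study this problem when every item may be new, assuming that bidders are iid given the item. We show that $n$ past auctions support extrapolation up to $m\approx k\min\{k,\log n\}$ and no further. For auctions that rank bidders by arbitrary feature-dependent scores, we give a truthful design with finite-sample confidence intervals. We determine the minimax regret for all sample, market and class sizes, up to powers of its own logarithm, with a lower bound that holds against all truthful auctions. We then prove that, up to logarithmic factors, the same range is attained for every revenue functional that is monotone in the value distribution. In particular, the revenue of Myerson's auction tailored to each item is identified to within $\sqrt m/k$, up to logarithms, and this order is sharp. For unrestricted truthful auctions, extrapolation fails already at $m=k+1$.

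*Keywords:* Market size; Minimax regret; Online auction; Revenue maximization; Uncertainty quantification.

## 1 Introduction

Online marketplaces and advertising exchanges tune their auction rules on past bids. Two things usually change between those bids and the auction being designed: the item is new, and the number of bidders is different. A platform that merges two marketplaces, for example, must choose reserve prices for a level of competition it has never seen.

Han and Dai (2024) address this setting with conformal online auction design (COAD). COAD turns machine-learning predictions into bidder-specific reserve prices and is meant to serve new items and any number of new bidders. Its analysis assumes finitely many item types, so that bids can be pooled across auctions of one type. Pooling is unavailable when items do not recur. All that is ever learned about an item's demand is then its $k$ bids. Yet revenue with $m$ bidders is decided by the top $1/m$ of the item's value distribution, which $k\ll m$ bids usually miss. How far beyond $k$ can a distribution-free guarantee reach?

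We show that the answer is $m\approx k\min\{k,\log n\}$. With enough past auctions, about $\sqrt m$ bidders per auction are therefore necessary and sufficient. The result has three parts.

First, we treat auctions that rank bidders by a score, such as COAD and Myerson's auction. Reweighting the ranks within each past auction, with signed weights, predicts revenue in the larger market. For a class of complexity $d$, maximizing this prediction attains the minimax regret up to logarithms (Theorem 2). When $\log(n/d)\ll k$, that regret is about $(d/n)^{\min\{1/2,\,k/m\}}$, so doubling the market is essentially free.

Second, we treat revenues that depend on the whole value distribution of the item. We prove that *every* monotone functional of $m$ bids can be extrapolated from roughly $\sqrt m$ bids (Theorem 4). This covers position auctions with any number of slots. It also covers the optimal revenue of a seller who knows each item's value distribution.

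Third, we prove matching lower bounds for both problems (Theorems 2 and 6). The lower bound for design applies to every truthful auction, including those that learn about the item from the $m$ live bids.

Thresholds of this form are known when each unit has a single unknown success probability, and we build on that work (Section 6). Here each item has an unknown distribution. Theorem 4 shows that this costs only logarithmic factors.

Sections 2 and 3 set out the data and the model. Section 4 gives the design and Section 5 its analysis. Section 6 reviews earlier work and Section 7 concludes. All proofs are in the Appendix.

## 2 Data Description

The eBay data analyzed by Han and Dai (2024) illustrate the problem. They come from 149 auctions, and the auctions analyzed have about twelve bidders on average. The item is represented by one of three seller identities. Listings can also differ in condition, description and timing, and such differences affect all bidders in an auction together. It is then natural to regard the data as many short samples, each from its own distribution. We ask:

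- **(Q1)** For which market sizes can such data select a nearly best auction, and at what rate?
- **(Q2)** For which market sizes do they determine the revenue of more general mechanisms, including Myerson's benchmark?

Our answers are theoretical, and we report no experiments.

## 3 Online Auction Model with New Items

### 3.1 Bidders and Historical Data

Each item has a random state $\theta$ in an arbitrary standard Borel space. The auctioneer sees an item feature $z=z(\theta)$, which may reveal all, part or none of the state. Bidder $i$ has an observed feature $x_i$ and a private value $v_i\in[0,1]$.

**Assumption 1 (Conditionally iid bidders).** Given $\theta$, the records $(x_i,v_i)$ are iid.

**Assumption 2 (Historical auctions).** The data consist of the features and values in $n$ independent auctions with $k\ge2$ bidders each. The new auction is an independent draw from the same population, with $m$ bidders.

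The law of $\theta$ and the conditional laws of the records are unrestricted.

### 3.2 Score Auctions

An auction is *truthful* if it is dominant-strategy incentive compatible and individually rational at every profile, in expectation over its own randomness.

A single-item *score auction* is specified by a score $g(x,z,b)\ge0$ that is nondecreasing in the bid $b$. Bidders are ranked by score, and ties are broken by independent uniform labels, which we treat as part of the records. The top bidder wins if her score is positive, and she pays the infimum of her winning bids. Apart from tie-breaking, COAD is the case $g=b\,\mathbb I\{b\ge\hat v^L(x,z)\}$, where $\hat v^L$ is a conformal lower bound. If $z$ reveals $\theta$, the optimal auction is a score auction whose score is the positive part of the ironed virtual value (Myerson, 1981).

The revenue of such an auction depends only on $z$ and the top two records. More generally, a truthful auction that ranks bidders by a score has *order $s$* if its revenue, scaled to $[0,1]$, is a fixed function of $z$ and the top $s$ records. Selling $s-1$ advertising slots by score, with threshold payments, has order $s$.

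### 3.3 Revenue Objective

Write $R_m(\mathcal M)$ for the expected revenue of $\mathcal M$ with $m$ bidders. Let $\mathcal A$ be a class of score auctions of order $s$, for example candidates produced by machine learning on separate data. The regret of a data-driven auction $\hat{\mathcal M}$ is
$$\sup_{\mathcal M\in\mathcal A}R_m(\mathcal M)-\mathbb E R_m(\hat{\mathcal M}).$$
Throughout, $c$ and $C$ denote positive constants that depend at most on $s$.

## 4 Rank-Weighted Auction Design

### 4.1 The Mechanism

Let $s\le k\le m$. Fix $\mathcal M\in\mathcal A$ and rank the bidders of a past auction by its score. For $s\le r\le k$, consider the groups formed by the bidder of rank $r$ and $s-1$ bidders ranked above her. Let $Y_r(\mathcal M)$ be the average revenue of $\mathcal M$ over these groups, and let $\bar Y_r(\mathcal M)$ be its mean over the $n$ auctions.

**Assumption 3 (Complexity).** For some $1\le d\le n$ and every $r$,
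$$\mathbb E\sup_{\mathcal M\in\mathcal A}|\bar Y_r(\mathcal M)-\mathbb EY_r(\mathcal M)|\le\sqrt{d/n}.$$

By Hoeffding's maximal inequality, this holds for every population when $|\mathcal A|\le2^d$. For infinite classes it is an ordinary uniform convergence condition that does not involve $m$.

Let $\beta_{k,r}$ be the $\mathrm{Beta}(r,k-r+1)$ density. For $w=(w_s,\dots,w_k)$, define
$$\operatorname{bias}(w)=\int_0^1\Big|\beta_{m,s}-\sum_r w_r\beta_{k,r}\Big|,\qquad \operatorname{err}(w)=\operatorname{bias}(w)+\|w\|_1\sqrt{d/n}.$$

> **Algorithm 1: Rank-Weighted Auction Design**
>
> **Input:** Historical data, a class $\mathcal A$, its complexity $d$, and the new market size $m$.
>
> **Step 1:** Choose $w$ to minimize $\operatorname{err}(w)$.
>
> **Step 2:** Set $\hat R(\mathcal M)=\sum_r w_r\bar Y_r(\mathcal M)$ for $\mathcal M\in\mathcal A$.
>
> **Output:** An auction maximizing $\hat R$ (to arbitrary precision, if the maximum is not attained).

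Step 1 is a convex problem in at most $k$ variables. It uses neither the data nor the scores.

### 4.2 Construction of Confidence Intervals

**Proposition 1.** *Under Assumptions 1–3, any fixed $w$ satisfies $\mathbb E\sup_{\mathcal A}|\hat R-R_m|\le\operatorname{err}(w)$. With probability at least $1-\alpha$, simultaneously for all $\mathcal M\in\mathcal A$,*
$$|\hat R(\mathcal M)-R_m(\mathcal M)|\le\operatorname{err}(w)+\|w\|_1\sqrt{\log(1/\alpha)/(2n)}.$$

The half-length is known before any data are collected. The proof applies to any $[0,1]$-valued statistic of the top $s$ records, including the welfare benchmark of Han and Dai.

## 5 Analysis of Incentives and Revenues

### 5.1 Incentive Guarantees

Algorithm 1 selects a member of $\mathcal A$ before the new bids arrive. Its output is therefore exactly truthful for every data set. The negative weights affect only the selection.

### 5.2 Revenue Analysis

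Define
$$\lambda_m(j)=\binom{2m}{m+j}\Big/\binom{2m}{m}.$$
This is roughly $e^{-j^2/m}$, and it vanishes for $j>m$. Put
$$\varepsilon_j=\lambda_m(j)\min\Big\{1,\sqrt{\frac{d}{n\lambda_k(j)}}\Big\},\qquad \varepsilon=\max_{0\le j\le m}\varepsilon_j,\qquad \Lambda=\log(e/\varepsilon),$$
where the minimum equals $1$ if $\lambda_k(j)=0$.

**Theorem 2.**

*(i) Under Assumptions 1–3, $\min_w\operatorname{err}(w)$ and the regret of Algorithm 1 are at most $C\Lambda^{2s+1}\varepsilon$.*

*(ii) For all integers $2\le k\le m$ and $1\le d\le n$, there is a class $\mathcal A$ of $2^d$ single-item score auctions with the following property. Every procedure that returns a truthful auction, in $\mathcal A$ or not, has regret at least $c\Lambda^{-3/2}\varepsilon$ on some population. For that population, $\mathcal A$ contains an optimal truthful auction.*

Informally, $\lambda_m(j)$ is the effect on revenue of perturbing the population at frequency $j$. The second factor of $\varepsilon_j$ is the largest amplitude of that perturbation that the data cannot detect.

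**Corollary 3.** *Consider single-item auctions with $m>k$, along any sequence of parameters.*

*(a) The minimax regret tends to zero if and only if $m=o\big(k\min\{k,\log(n/d)\}\big)$.*

*(b) If it tends to zero and $\log(n/d)=o(k)$, then it equals $(d/n)^{(1+o(1))\min\{1/2,\,k/m\}}$.*

For fixed $k$, $m$ and $d$, we have $\varepsilon\to\lambda_m(k+1)$ as $n\to\infty$. Thus a positive regret remains even with unlimited data whenever $m>k$.

The populations in Theorem 2(ii) hide part of the state, but the regret bound does not depend on this. Draw $N$ states independently from such a population, let the item be uniform among them, and add its index to the item feature. Except with probability $O(n^2/N)$, no index recurs among the $n+1$ auctions, so the index is uninformative. Averaging over the draw and letting $N\to\infty$ gives the same regret bound relative to $\mathcal A$. It therefore also holds when bidders are iid given the *observed* feature, provided the number of item types is unrestricted.

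### 5.3 Monotone Revenues and Myerson's Benchmark

We now drop the score structure and do not use bidder features. Let $F_\theta$ be the law of a value given the state. Suppose first that values lie on a grid of $J$ points, such as whole cents.

Call a functional $\Phi(F)\in[0,1]$ *$m$-monotone* if

- $\Phi(F)\le\Phi(G)$ whenever $G$ first-order stochastically dominates $F$, and
- $|\Phi(F)-\Phi(G)|\le\mathrm{TV}(F^m,G^m)$ for all $F$ and $G$.

The second condition holds for the expectation of any $[0,1]$-valued function of $m$ iid values, and for suprema and infima of such expectations. Three examples follow.

1. The scaled expected revenue of any auction whose revenue is nondecreasing in each bid is $m$-monotone. This includes uniform-price and VCG position auctions with a reserve and any number of units.
2. The optimal single-item revenue $O_m(F)$ from $m$ iid bidders is $m$-monotone. The first condition is the known fact that stochastically larger values never lower optimal revenue (Devanur et al., 2016; Guo et al., 2019, Lemma 3).
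3. For *any* auction on the grid with revenue in $[0,1]$, the infimum of its expected revenue over all $G$ dominating $F$ is $m$-monotone. Indeed, these $G$ are the images of $F$ under Markov kernels that move values upward.

**Theorem 4.** *Let $\Phi$ be $m$-monotone and let $L=\lceil\log_2(2Jk)\rceil$. For every $1\le\ell\le k$, there is a function $T$ of $k$ values such that $|T|\le e^{\ell}$ and*
$$\sup_F\big|\mathbb E_{F^k}T-\Phi(F)\big|\le CL^{9/2}\sqrt{\frac{m}{k\ell}}.$$

Plugging in the empirical distribution gives accuracy of order $\sqrt{m/k}$, which says nothing once $m\ge k$. The statistic $T$ is noisy on any one item, but its mean is nearly right for every item. Only the mean matters when items are averaged.

**Corollary 5.**

*(a) If two populations induce the same law of $k$ values, their values of $\mathbb E\Phi(F_\theta)$ differ by at most $CL^{9/2}\sqrt m/k$ for every $m$-monotone $\Phi$.*

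*(b) Let $1\le d\le n$ and $\ell_*=\min\{k,\log(2kn/d)\}$. The means of any $2^d$ such functionals can be estimated with expected maximum error at most*
$$C\Big(L^5\sqrt{m/(k\ell_*)}+\sqrt{d/n}\Big).$$

Choosing the largest estimate selects among $2^d$ monotone auctions with at most twice this regret. The next theorem needs no grid, and it shows that the rate cannot be improved.

**Theorem 6.** *Let $m\ge1$, $\ell_*=\min\{k,\log(2kn)\}$ and $\varrho=\min\{1,\sqrt{m/(k\ell_*)}+n^{-1/2}\}$. The minimax expected absolute error for estimating $\mathbb EO_m(F_\theta)$ lies between $c\varrho$ and $C(\log 2k)^5\varrho$. Moreover, two populations can have identical $k$-bidder laws while their values of $\mathbb EO_m(F_\theta)$ differ by $c\min\{1,\sqrt m/k\}$.*

Selecting a score auction and evaluating Myerson's benchmark thus become possible at the same market size, up to logarithms. Below that size they behave differently. With unlimited data, the first error is exponentially small in $k^2/m$, while the second is only polynomially small.

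### 5.4 Why Structure Is Needed

**Example 7.** We use secret sharing (Shamir, 1979). Let $p$ be a large prime. The state is a polynomial $f(u)=\xi u^k+\cdots$ over $\mathbb F_p$, where $\xi$ is a fair bit and the other coefficients are uniform. A bidder's feature is $(u,f(u))$ with $u$ uniform. All values equal $(1+\xi)/2$ in one population and $1-\xi/2$ in the other.

Any $k$ features are independent of $\xi$, so the two populations generate the same data. With $k+1$ bidders, a truthful auction can recover $\xi$ by interpolation and offer bidder 1 the price $(1+\xi)/2$. Up to $O(k^2/p)$, it earns $3/4$ in the first population and $1/4$ in the second.

## 6 Related Works

**Learning auctions from samples.** Cole and Roughgarden (2014), Morgenstern and Roughgarden (2015), Devanur et al. (2016) and Guo et al. (2019) learn auctions for fixed distributions that can be sampled repeatedly. Mohri and Muñoz Medina (2016) allow item features, with past and future auctions drawn from the same law. Han and Dai (2024) allow a new market size with recurring item types. We allow the item and the market size to change together.

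**Auctions with item heterogeneity.** Krasnokutskaya (2011) obtains identification under separable heterogeneity. Armstrong (2013) and Aradillas-López et al. (2013) derive bounds under weaker assumptions, and Coey et al. (2019) evaluate the removal of a bidder. Chawla et al. (2016) estimate counterfactual revenue by weighted order statistics for one fixed value distribution. We know of no earlier minimax theory for adding bidders under unrestricted heterogeneity.

**Extrapolating a success probability.** This is the closest work in method. Signed extrapolation weights go back to Good and Toulmin (1956). For unseen species, Orlitsky et al. (2016) found the logarithmic range, and Polyanskiy and Wu (2019) found the exponent and elbow that reappear in Corollary 3(b). The approximation of $u^m$ in degree $\sqrt m$ is due to Newman and Rivlin (1976).

For binomial mixtures, Tian et al. (2017) and Vinayak et al. (2019) obtained the Wasserstein rates $1/k$ and $1/\sqrt{k\log n}$. Recent papers give identification limits and minimax bounds for pass@$N$ and for threshold metrics (Singh and Singh, 2026; arXiv:2612.08876; arXiv:2612.48663). Their setting is our case $J=2$, where the form of the threshold belongs to this literature. Li et al. (2015) learn mixtures over larger alphabets, with polynomial dependence on the dimension of the mixture. Theorem 4 has only logarithmic dependence on $J$.

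**Tools.** The eigenvalues in Lemma 9 are classical (see Diaconis et al., 2008). Lemma 10 adapts the quantile shading argument of Guo et al. (2019). The proof of Theorem 4 also uses squared band-limited kernels, as in Diakonikolas et al. (2010), and the Poisson estimator (see Beskos et al., 2006). The idea of approximating the square root of the kernel comes from multidimensional quantum amplitude estimation (van Apeldoorn, 2021).

## 7 Conclusion

Distribution-free auction design can reach well beyond the observed market size, even when no item recurs. The reach is $k\log n$ until it saturates at $k^2$. Past that point, additional auctions cannot replace additional bidders.

Several questions remain open. We assume that participation is independent of the item and that all $k$ values are recorded, whereas ascending auctions conceal the winner's value. Theorem 4 does not cover bidder features, and we do not know whether its statistic can be computed efficiently. We have not optimized the logarithmic factors.

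## References

- Aradillas-López, A., Gandhi, A. and Quint, D. (2013). Identification and inference in ascending auctions with correlated private values. *Econometrica* 81.
- Armstrong, T. (2013). Bounds in auctions with unobserved heterogeneity. *Quantitative Economics* 4.
- Beskos, A., Papaspiliopoulos, O., Roberts, G. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B* 68.
- Chawla, S., Hartline, J. and Nekipelov, D. (2016). A/B testing of auctions. *EC*.
- Coey, D., Larsen, B. and Sweeney, K. (2019). The bidder exclusion effect. *RAND Journal of Economics* 50.
- Cole, R. and Roughgarden, T. (2014). The sample complexity of revenue maximization. *STOC*.
- Devanur, N., Huang, Z. and Psomas, C.-A. (2016). The sample complexity of auctions with side information. *STOC*.
- Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science* 23.
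- Diakonikolas, I., Kane, D. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *FOCS*.
- *Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates.* arXiv:2612.48663.
- Good, I. and Toulmin, G. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
- Guo, C., Huang, Z. and Zhang, X. (2019). Settling the sample complexity of single-parameter revenue maximization. arXiv:1904.04962.
- Han, J. and Dai, X. (2024). Online auction design using distribution-free uncertainty quantification with applications to e-commerce. arXiv:2405.07038.
- Krasnokutskaya, E. (2011). Identification and estimation of auction models with unobserved heterogeneity. *Review of Economic Studies* 78.
- Li, J., Rabani, Y., Schulman, L. and Swamy, C. (2015). Learning arbitrary statistical mixtures of discrete distributions. *STOC*.
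- Mohri, M. and Muñoz Medina, A. (2016). Learning algorithms for second-price auctions with reserve. *JMLR* 17.
- Morgenstern, J. and Roughgarden, T. (2015). The pseudo-dimension of near-optimal auctions. arXiv:1506.03684.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- Newman, D. and Rivlin, T. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14.
- Orlitsky, A., Suresh, A. and Wu, Y. (2016). Estimating the number of unseen species: A bird in the hand is worth log n in the bush. arXiv:1511.07428.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22.
- Singh, P. and Singh, P. (2026). What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245.
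- *Statistical limits and adaptive estimation of pass@N.* arXiv:2612.08876.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- van Apeldoorn, J. (2021). Quantum probability oracles and multidimensional amplitude estimation. *TQC*.
- Vinayak, R., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

# Appendix

Section A collects facts about polynomials, and Section B proves the main results. We write $H^2$ for the squared Hellinger distance $\int(\sqrt f-\sqrt g)^2$. We use $\mathrm{TV}\le H$, $H^2\le\chi^2$, and the subadditivity of $H^2$ over products.

## A Polynomial Preliminaries

**Lemma 8.** *The numbers $\lambda_m(j)$ satisfy:*

*(i) $e^{-6j^2/m}\le\lambda_m(j)\le e^{-j^2/(2m)}$ for $0\le j\le m$.*

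*(ii) $\lambda_m(j')\ge\lambda_m(j)e^{-2(j'^2-j^2)/m}$ for $j\le j'\le m/2$.*

*(iii) $\lambda_m(j)\le\lambda_{m-1}(j-1)\le4\lambda_m(j)$ for $j\ge1$.*

*(iv) $\sum_{l\ge j}\lambda_m(l)\le C\sqrt{m+1}\,\lambda_m(j)$.*

*Proof.* We have $\lambda_m(j)=\prod_{i=1}^j\big(1-\frac{2i-1}{m+i}\big)$. The inequality $1-y\le e^{-y}$ gives the upper bound in (i). The inequality $1-y\ge e^{-2y}$ on $[0,2/3]$ gives (ii), and hence the lower bound in (i) for $j\le m/2$. For larger $j$, use $\lambda_m(j)\ge4^{-m}$.

In (iii), the ratio is $(m+j)(m+j-1)/m^2$ for $j\le m$, and all terms vanish otherwise. The factors in the product decrease, so $\lambda_m(j+u)\le\lambda_m(j)\lambda_m(u)$. Together with (i), this gives (iv). ∎

Let $B_{K,r}(q)=\binom Krq^r(1-q)^{K-r}$. Fix a weight $\varpi(q)\propto q^a(1-q)^{a'}$ with $a,a'>-1$. Let $p_i$ be its orthogonal polynomials, and put
$$h_i=\int p_i^2\varpi,\qquad \pi_r=\int B_{K,r}\varpi,\qquad \mu_i=\prod_{l=1}^i\frac{K-l+1}{K+a+a'+l+1}.$$

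**Lemma 9.** *Let $f=\sum_if_ip_i$ be a polynomial.*

*(i) $\sum_r\pi_r^{-1}\big(\int fB_{K,r}\varpi\big)^2=\sum_i\mu_if_i^2h_i$.*

*(ii) If $f=\sum_rb_rB_{K,r}$, then $\sum_r\pi_rb_r^2=\sum_{i\le K}f_i^2h_i/\mu_i$.*

*(iii) $\int(1-q)^Kp_i\varpi=\pi_0\mu_ip_i(0)$.*

*Proof.* The operator $Sf=\sum_r\pi_r^{-1}(\int fB_{K,r}\varpi)B_{K,r}$ is self-adjoint in $L_2(\varpi)$. In terms of rising factorials, it sends $q^i$ to $\mathbb E(r+a+1)_i/(K+a+a'+2)_i$, where $r\sim\mathrm{Bin}(K,q)$. This polynomial has degree at most $i$, and its coefficient of $q^i$ is $\mu_i$. Hence $Sp_i=\mu_ip_i$.

Part (i) computes $\int f\,Sf\,\varpi$. Part (ii) is (i) applied to the preimage $\sum_if_ip_i/\mu_i$ of $f$. Part (iii) is the eigenvalue equation at $q=0$. ∎

**The weight $q^{2s}$.** Take $K=k-s$ and index the polynomial of degree $j-s$ by $j$. Its eigenvalue $\mu_k(j)$ and the masses $\pi_r$ satisfy
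$$\mu_k(j)=\frac{\lambda_k(j)}{\lambda_k(s)}\,\frac{k+s+1}{k+j+1}\in\big[\tfrac12\lambda_k(j),\,4^s\lambda_k(j)\big],\qquad \pi_r=\frac{(k-s)!\,(r+2s)!}{r!\,(k+s+1)!}\asymp\frac{(r+1)^{2s}}{k^{2s+1}}.\tag{1}$$
Normalize these Jacobi polynomials by $p_j(0)=1$. Then, by Szegő (1975, Eqs. (4.1.1) and (4.3.3), and Theorem 7.32.1),
$$\max_{[0,1]}|p_j|=1,\qquad h_j^{-1}=(2j+1)\binom{j+s}{2s}^2\le Cj^{4s+1}.\tag{2}$$

**The arcsine weight.** Write $q=\sin^2(t/2)$ and let $\langle\cdot\rangle$ denote the average over $t\in[0,\pi]$. Here $p_l=\cos lt$, $\mu_l=\lambda_K(l)$, and $\pi_r=4^{-K}\binom{2r}r\binom{2K-2r}{K-r}\le C/\sqrt{K+1}$. For a cosine polynomial $f=\sum_{l\ge i}c_l\cos lt$, Lemmas 9(i) and 8(iv) therefore give
$$\sum_r\langle fB_{K,r}\rangle^2\le C\lambda_K(i)\max_lc_l^2.\tag{3}$$

**The Fejér kernel.** The function
$$\mathcal F_W=\frac{\sin^2(Wt/2)}{W\sin^2(t/2)}=\sum_{|l|<W}\Big(1-\frac{|l|}W\Big)e^{\mathrm ilt}$$
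is a polynomial of degree $W-1$ in $q$. It has mean one and satisfies
$$0\le\mathcal F_W\le\min\Big\{W,\frac1{Wq}\Big\},\qquad \frac{2W}3\le\langle\mathcal F_W^2\rangle\le W,\qquad \mathcal F_W\ge\frac{4W}{\pi^2}\ \text{ for }q\le W^{-2}.\tag{4}$$

## B Proofs of Main Results

### B.1 Proof of Proposition 1

Fix $\mathcal M$ and condition on $\theta$. Let $Q_i$ be the probability that an independent bidder outranks bidder $i$. Because of the tie-breaking labels, the $Q_i$ are iid uniform and almost surely determine the ranking. The $r$th smallest has density $\beta_{k,r}$.

Suppose it equals $q$. That bidder's record then has the law of a record conditioned on $Q=q$. The records above her, in random order, are independent of it and iid conditioned on $Q<q$. Neither law depends on $k$ or $r$. Averaging over $\theta$, we obtain one function $\rho:[0,1]\to[0,1]$ such that
$$\mathbb EY_r=\int\rho\,\beta_{k,r},\qquad R_m(\mathcal M)=\int\rho\,\beta_{m,s}.$$

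Thus $|\mathbb E\hat R-R_m|\le\operatorname{bias}(w)$, and Assumption 3 gives the first claim. Replacing one auction changes $\sup_{\mathcal A}|\hat R-R_m|$ by at most $\|w\|_1/n$. McDiarmid's inequality gives the second claim. ∎

### B.2 Proof of Theorem 2(i)

The regret is at most $2\operatorname{err}(w)$, so it suffices to exhibit good weights. Put $\omega_j=m^{-2s-1}j^{4s+1}$. We claim that
$$\sum_j\omega_j\varepsilon_j\le C\Lambda^{2s+1}\varepsilon,\qquad \sum_j\omega_j\varepsilon_j^2\le C\Lambda^{2s+1}\varepsilon^2.\tag{5}$$
For $j\le2\sqrt{m\Lambda}$, use $\varepsilon_j\le\varepsilon$. For larger $j$, Lemma 8(i) gives $\varepsilon_j\le\varepsilon e^{-j^2/(4m)}$, and $\sum_j\omega_je^{-j^2/(4m)}\le C$. This proves the first bound, which implies the second.

Use the weight $q^{2s}$ and expand $(1-q)^{m-s}=\sum_{j=s}^ma_jp_j$. Lemma 9(iii), with $K=m-s$, gives $a_j=\pi_0\mu_m(j)/h_j$. By (1) and (2),
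$$0\le a_j\le C\omega_j\lambda_m(j),\qquad a_j^2h_j\le Cm^{-2s-1}\omega_j\lambda_m(j)^2.\tag{6}$$

Let $D\le k+1$ be the least $j\ge s$ with $\lambda_k(j)\le d/n$. Split the expansion as $f+f'$, where $f$ contains the terms with $j<D$. Since $f$ has degree at most $k-s$, we can write $f=\sum_rb_rB_{k-s,r}$. Define
$$w_{r+s}=\binom ms\binom ks^{-1}\binom{r+s-1}{s-1}b_r.$$
Then $\sum_rw_r\beta_{k,r}=s\binom msq^{s-1}f$, while $\beta_{m,s}=s\binom msq^{s-1}(1-q)^{m-s}$.

*Bias.* For $j\ge D$ we have $\lambda_m(j)=\varepsilon_j$. By (2), (5) and (6),
$$\|f'\|_\infty\le C\Lambda^{2s+1}\varepsilon,\qquad \int q^{2s}f'^2\le Cm^{-2s-1}\Lambda^{2s+1}\varepsilon^2.$$
Use the first bound on $[0,1/m]$ and Cauchy–Schwarz on $[1/m,1]$:
$$\operatorname{bias}(w)\le Cm^s\int q^{s-1}|f'|\le C\|f'\|_\infty+Cm^{s+1/2}\Big(\int q^{2s}f'^2\Big)^{1/2}\le C\Lambda^{2s+1}\varepsilon.$$

*Size of the weights.* For $s\le j<D$ we have $\lambda_m(j)^2/\lambda_k(j)=\varepsilon_j^2n/d$. Cauchy–Schwarz, (1) and Lemma 9(ii) give
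$$\|w\|_1^2\le C\Big(\frac mk\Big)^{2s}\sum_r(r+1)^{2s}b_r^2\le Ckm^{2s}\sum_{j<D}\frac{a_j^2h_j}{\lambda_k(j)}.$$
By (5) and (6), the right side is at most $C\Lambda^{2s+1}\varepsilon^2n/d$. Hence $\operatorname{err}(w)\le C\Lambda^{2s+1}\varepsilon$. ∎

### B.3 Proof of Theorem 2(ii)

Since $\varepsilon_1\ge\varepsilon_0/2$, we can choose $1\le j\le m$ with $\varepsilon_j\ge\varepsilon/2$. Lemma 8(i) then gives $j^2\le2m\Lambda$. Put $i=j-1$, $M=m-1$ and $K=k-1$, and let
$$W=\Big\lceil\frac{M}{16(i+\sqrt M)}\Big\rceil\ge c\sqrt{m/\Lambda}.$$

**Step 1: A perturbation that affects large auctions.** Let $\mathcal K=\mathcal F_W^2/\langle\mathcal F_W^2\rangle$. Its Fourier coefficients lie in $[0,1]$. By (4), its value at $t=0$ is at least $W$, and $\langle q\mathcal K\rangle\le2W^{-2}$. Hence
$$f:=\mathcal K\cos((i+2W-2)t)=\sum_{l=i}^{i'}c_l\cos lt,\qquad i'=i+4W-4,$$
with $0\le c_l\le1$ and $\sum_lc_l\ge W$. Expanding $(1-q)^u=\cos^{2u}(t/2)$ gives
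$$\langle f(1-q)^u\rangle=4^{-u}\binom{2u}u\sum_lc_l\lambda_u(l)\ge0\qquad\text{for every integer }u\ge0.\tag{7}$$

If $W=1$, then $i'=i$. Otherwise $i<M/16$ and $i'-i\le M/(4(i+\sqrt M))$, so that $i'\le M/2$ and $i'^2-i^2\le M/2$. In both cases Lemma 8(ii) and (iii) give $\lambda_M(i')\ge\lambda_m(j)/e$. Therefore
$$\langle f(1-q)^M\rangle\ge c\Lambda^{-1/2}\lambda_m(j).\tag{8}$$

Define a probability measure $\nu$ and a signed measure $\Sigma$ on $[0,1]$ by
$$\nu(\varphi)=\tfrac12\langle\mathcal K\varphi\rangle+\tfrac12\int_0^1\frac{(K+1)\varphi(q)}{(1+Kq)^2}\,dq,\qquad \Sigma(\varphi)=\tfrac12\langle f\varphi\rangle.$$
Then $|\Sigma|\le\nu$. Since $(K+1)B_{K,r}$ is a beta density with mean $(r+1)/(K+2)$, Jensen's inequality gives $\nu(B_{K,r})\ge\frac12(r+2)^{-2}$.

Next, $rB_{K,r}=KqB_{K-1,r-1}$. The cosine polynomial $qf$ has no frequency below $i-1$, and its coefficients are bounded by $2\langle q\mathcal K\rangle\le4W^{-2}$. Applying (3) to $f$ and to $qf$, and then Lemma 8(iii), we get
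$$\sum_r\frac{\Sigma(B_{K,r})^2}{\nu(B_{K,r})}\le C\Big(1+\frac{K^2}{W^4}\Big)\lambda_k(j)\le C\Lambda^2\lambda_k(j).\tag{9}$$

**Step 2: The populations.** Fix $\gamma\in(0,1]$ and let $\sigma\in\{\pm1\}^d$. The observed item feature $z$ is uniform on $\{1,\dots,d\}$. Given $z$, the hidden pair $(q,S)\in[0,1]\times\{\pm1\}$ has law $\frac12(\nu+S\sigma_z\gamma\Sigma)$.

Bidder features are "ordinary" or "premium". With $\kappa=1/(6m)$, each bidder independently falls in one of four groups:

| Group | Probability | Value | Feature |
|---|---|---|---|
| 1 | $\kappa$ | $1/2$ | ordinary |
| 2 | $2\kappa$ | $1$ | ordinary if $S=-1$, premium if $S=1$ |
| 3 | $(1-3\kappa)q$ | $1$ | premium |
| 4 | $(1-3\kappa)(1-q)$ | $0$ | ordinary |

**Step 3: The data do not reveal $\sigma_z$.** Condition on $z$ and on which bidders belong to group 1 and to group 2. This pattern is independent of the state. If group 2 is empty, the law of the records does not depend on $\sigma$ or $\gamma$. Otherwise at most $K$ bidders belong to groups 3 and 4, and the records can be simulated from $S$ and one $\mathrm{Bin}(K,q)$ count.

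By (9), the $\chi^2$ divergence of this auction from its law at $\gamma=0$ is at most $C\gamma^2\Lambda^2\lambda_k(j)$. Flipping one $\sigma_z$ therefore changes the law of the whole data set by
$$H^2\le C(n/d)\gamma^2\Lambda^2\lambda_k(j).$$
Choose $\gamma=c\Lambda^{-1}\min\{1,\sqrt{d/(n\lambda_k(j))}\}$ with $c$ small enough that $\mathrm{TV}\le1/2$.

**Step 4: Every truthful auction needs to know $\sigma_z$.** Fix $z$. Call a profile $\mathbf t$ *low* if its largest value is $1/2$, and suppose it has $u$ zero values. For a bidder $b$ of value $1/2$, let $\mathbf t^b$ be the profile in which her value is raised to $1$ and her feature remains ordinary. By the table and (7),
$$\mathbb P(\mathbf t)-\mathbb P(\mathbf t^b)=\sigma_z\Delta(\mathbf t),\qquad \Delta(\mathbf t):=\gamma\kappa^{m-u}(1-3\kappa)^u\,\Sigma\big((1-q)^u\big)\ge0.$$

Take any truthful auction, with allocation probabilities $a_b$. Let $X(\mathbf t)\in[0,1]$ be its total allocation to bidders of value $1/2$. Individual rationality bounds the revenue by $X(\mathbf t)/2$ at $\mathbf t$, and by the largest value at every profile.

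At $\mathbf t^b$, bidder $b$ can secure utility $a_b(\mathbf t)/2$ by bidding $1/2$. The revenue there is thus at most $1-a_b(\mathbf t)/2$. Since the map $(\mathbf t,b)\mapsto\mathbf t^b$ is injective, the expected revenue given $z$ is at most
$$\mathbb P\big(\max\nolimits_bv_b=1\big)+\frac{\sigma_z}2\sum_{\mathbf t\text{ low}}\Delta(\mathbf t)X(\mathbf t).\tag{10}$$

Two score auctions attain (10).

- The first gives score $2$ to a bid of $1$ and score $0$ to lower bids. It has $X\equiv0$.
- The second also gives score $1$ to ordinary bids in $[1/2,1)$. It has $X\equiv1$. At $\mathbf t^b$, the winner pays $1/2$ exactly when her label would have won the tie at $\mathbf t$, and she pays $1$ otherwise. At every other profile containing a value of $1$, the price is $1$.

Let $\mathcal A$ consist of the $2^d$ ways of choosing between these two auctions for each $z$. By (10), it contains an optimal truthful auction for every $\sigma$.

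Put $\bar\Delta=\sum_{\mathbf t}\Delta(\mathbf t)$. For the auction returned by a procedure, let $\bar X_z=\sum_{\mathbf t}\Delta(\mathbf t)X(\mathbf t)/\bar\Delta\in[0,1]$. Its regret given $z$ is at least $\bar\Delta(1-\bar X_z)/2$ if $\sigma_z=1$, and at least $\bar\Delta\bar X_z/2$ if $\sigma_z=-1$. By Step 3, the regret averaged over $\sigma$ is at least $\bar\Delta/8$. The $m$ profiles with $u=M$, together with (8), give
$$\bar\Delta\ge c\gamma\Lambda^{-1/2}\lambda_m(j)\ge c\Lambda^{-3/2}\varepsilon.\qquad∎$$

### B.4 Proof of Corollary 3

Write $\ell=\log(n/d)$ and $V=k\min\{k,\ell\}$.

(a) We use Lemma 8(i). If $j^2\ge V/12$, then $\varepsilon_j\le e^{-V/(24m)}$. If $j^2<V/12$, then $\lambda_k(j)\ge e^{-\ell/2}$, so $\varepsilon_j\le e^{-\ell/4}\le e^{-V/(4m)}$. Conversely, $j=\min\{k+1,\lceil\sqrt{2k\ell}\rceil\}$ satisfies $\lambda_k(j)\le d/n$, so $\varepsilon\ge e^{-6j^2/m}$. Thus $\Lambda\asymp1+V/m$, and Theorem 2 gives the claim.

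(b) Let $D$ be the least $j$ with $\lambda_k(j)\le d/n$. Then $D=o(k)$, and $\varepsilon_j$ decreases for $j\ge D$. Uniformly in $j\le D$, the product formula gives
$$u_j:=-\log\lambda_k(j)=(1+o(1))j^2/k,\qquad -\log\lambda_m(j)=(1+o(1))u_jk/m.$$
Hence
$$-\log\varepsilon_j=(1+o(1))u_jk/m+\tfrac12(\ell-u_j)_+.$$
Since $u_0=0$ and $u_D=(1+o(1))\ell$, the minimum over $j$ is $(1+o(1))\ell\min\{1/2,k/m\}$. Powers of $\Lambda$ do not affect this exponent. ∎

### B.5 Proof of Theorem 4

Label the grid $1,\dots,J$ and identify distributions with their distribution functions. We first show that monotonicity makes $\Phi$ stable in a weighted Kolmogorov distance.

**Lemma 10.** *Let $0<\eta\le1/4$. If $|F-G|\le2\eta\sqrt{F(1-F)}+\eta^2$ at every grid point, then*
$$|\Phi(F)-\Phi(G)|\le C\eta\sqrt{m\log(1/\eta)}.$$

*Proof.* The function $\phi(u)=(u-2\eta\sqrt{u(1-u)}-\eta^2)_+$ is convex and nondecreasing, with $\phi(1)=1-\eta^2$. Let $F^+$ be $\phi\circ F$ with the missing mass placed at $J$. Then $F^+$ dominates $G$.

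Apart from that mass, $F$ and $F^+$ are the images of $du$ and $\phi'(u)\,du$ under the quantile function $F^{-1}$. Therefore
$$H^2(F,F^+)\le\eta^2+\int_0^1\big(1-\sqrt{\phi'}\big)^2.$$
The function $\phi$ vanishes only within $[0,9\eta^2]$, and elsewhere $|\phi'-1|\le\eta/\sqrt{u(1-u)}$. Since $(1-\sqrt y)^2\le\min\{|1-y|,(1-y)^2\}$, we obtain $H^2\le C\eta^2\log(1/\eta)$. Thus
$$\Phi(G)\le\Phi(F^+)\le\Phi(F)+C\eta\sqrt{m\log(1/\eta)}.$$
For the other inequality, reverse the grid and replace $\Phi$ by $1-\Phi$. ∎

Put $\tau=c_0\sqrt{k\ell}/L$ for a small absolute constant $c_0$. We may assume $\tau\ge L$, since otherwise $T=0$ suffices.

**Step 1: Polynomial coordinates.** Let $D$ range over the powers of two in $[1,\tau/L]$. There are at most $L$ of them. Regard $\mathcal F_D$ as a polynomial on $[0,1]$, and define
$$g_D(u)=\mathcal F_D(u)^2+\mathcal F_D(1-u)^2,\qquad y(u)=\sum_D\frac1D\int_0^ug_D.$$
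By (4), $\int g_D\le4$. Applying (4) to the largest $D$ with $D^{-2}\ge\min\{u,1-u\}$ shows that
$$y'(u)\ge\frac{c}{\sqrt{u(1-u)}+L/\tau}.\tag{11}$$

The grid has at most $2J$ dyadic intervals. Each point lies in at most $L$ of them, and each initial segment is a disjoint union of at most $L$ of them. For a dyadic interval $I$, let
$$\zeta_I(F)=y(F(\max I))-y(F(\min I-1)).$$
We claim that
$$\|\zeta(F)-\zeta(G)\|_\infty\le8L^2/\tau\quad\Longrightarrow\quad|\Phi(F)-\Phi(G)|\le CL^{7/2}\sqrt m/\tau.\tag{12}$$

Indeed, the hypothesis gives $|y(F)-y(G)|\le8L^3/\tau$ at each grid point. Put $\Delta=|F-G|$. Between $F$ and $G$ we have $\sqrt{u(1-u)}\le\sqrt{F(1-F)}+\sqrt\Delta$. By (11),
$$\Delta\le\eta_0\big(\sqrt{F(1-F)}+\sqrt\Delta+\eta_0\big),\qquad \eta_0=CL^3/\tau.$$
Hence $\Delta\le2\eta_0\sqrt{F(1-F)}+3\eta_0^2$. Lemma 10 with $\eta=2\eta_0$ proves (12), which is trivial if $\eta>1/4$.

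**Step 2: Estimating one Fourier mode.** Fix $\omega=(\omega_I)$ with $\|\omega\|_\infty\le\tau/L$. From at most $k/2$ values we construct a statistic $Z(\omega)$ such that, for every $F$,
$$\big|\mathbb EZ(\omega)-e^{-\mathrm i\omega\cdot\zeta(F)}\big|\le1/k,\qquad |Z(\omega)|\le e^{\ell/2}.\tag{13}$$

Let $\xi(v)=\sum_{I\ni v}\omega_I$, so that $|\xi|\le\tau$. Then
$$\omega\cdot\zeta(F)=\sum_D\Theta_D,\qquad \Theta_D=\frac1D\int_0^1\xi(F^{-1}(u))\,g_D(u)\,du.$$
Fix $D$ and put $A=4\tau/D$. Then $|\Theta_D|\le A$ and $A\ge4L$.

Let $b$ be an integer with $2D-1\le b\le D^2$, and write $\mathcal F_D^2=\sum_rc_rB_{b-1,r}$. By (4), $\int u^2\mathcal F_D^4\le2D^{-2}$. Lemma 9(ii), (1) with $s=1$, and Lemma 8(i) give
$$\sum_r(r+1)^2c_r^2\le Cb^3D^{-2}e^{24D^2/b}.$$
Now use $\beta_{b,r}=bB_{b-1,r-1}$, Cauchy–Schwarz, $b\le D^2$, and the symmetry $u\mapsto1-u$. They show that $g_D=\sum_rw_r\beta_{b,r}$ with $\|w\|_1\le Ce^{12D^2/b}$. The order statistics of a block of $b$ values therefore yield
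$$X=\frac1D\sum_rw_r\xi(v_{(r)}),\qquad \mathbb EX=\Theta_D,\qquad |X|\le CAe^{12D^2/b}.$$

Give each $D$ its own $k'=\lfloor k/(2L)\rfloor$ values. For small $c_0$ we have $k'\ge k/(4L)\ge48\tau$. Take
$$b=\min\big\{D^2,\lfloor k'/(6A)\rfloor\big\}\ge2D-1,\qquad \kappa=\frac{k'}{6b}\ge A.$$
Draw $N\sim\mathrm{Poisson}(\kappa)$. If $N\le6\kappa$, there are enough values to compute $X_1,\dots,X_N$ from disjoint blocks. Set
$$Z_D=\mathbb I\{N\le6\kappa\}\prod_{h=1}^N\Big(1-\frac{\mathrm iX_h}\kappa\Big).$$
We have $\mathbb E(1-\mathrm i\Theta_D/\kappa)^N=e^{-\mathrm i\Theta_D}$ and $|1-\mathrm i\Theta_D/\kappa|\le\sqrt2$. Hence
$$|\mathbb EZ_D-e^{-\mathrm i\Theta_D}|\le\mathbb E\big[2^{N/2};N>6\kappa\big]\le8^{-\kappa}\,\mathbb E2^N\le e^{-\kappa}\le e^{-4L}.$$

Moreover,
$$\log|Z_D|\le3\kappa\log\big(1+CA^2e^{24D^2/b}/\kappa^2\big).$$
If $b=D^2$, this is at most $CA^2/\kappa\le C\tau^2/k'$. Otherwise $k'/(12A)\le b<D^2$ and $\kappa\le2A$, so it is at most $C\kappa D^2/b\le C\tau^2/k'$.

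Let $Z=\prod_DZ_D$, whose factors are independent. Its bias is at most $(1+e^{-4L})^L-1\le1/k$. Also $\log|Z|\le CL^2\tau^2/k=Cc_0^2\ell\le\ell/2$ for small $c_0$. This proves (13). We use the same Poisson variables for all $\omega$, so $Z$ is continuous in $\omega$.

**Step 3: Combining the modes.** Put $h=\tau/L^2$. Let $\psi$ be the function of unit $L_2$ norm proportional to
$$\prod_I\Big(\frac{\sin hx_I}{hx_I}\Big)^L.$$
Its Fourier transform $\hat\psi$ is supported in $\|\omega\|_\infty\le\tau/L$. We have $\int(\sin u/u)^{2L}du\ge cL^{-1/2}$, and the region $|u|>4$ contributes at most $8\cdot16^{-L}$. By a union bound over the coordinates, the density $\psi^2$ gives mass at most $C/k$ to $\{\|x\|_\infty>4/h\}$.

Let $F_x$ be a measurable choice of minimizer of $\|\zeta(\cdot)-x\|_\infty$, and put $\Psi(x)=\Phi(F_x)\in[0,1]$. If $\|x-\zeta(F)\|_\infty\le4/h$, then $F_x$ and $F$ satisfy the hypothesis of (12). Therefore
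$$\Big|\int\Psi(x)\,\psi(x-\zeta(F))^2\,dx-\Phi(F)\Big|\le CL^{7/2}\sqrt m/\tau.\tag{14}$$

Construct independent copies $Z_1,Z_2$ of $Z$ from the two halves of the sample. Let $\psi_1,\psi_2$ be the functions with Fourier transforms $Z_1\hat\psi$ and $Z_2\hat\psi$. By Plancherel's theorem and (13),
$$\|\psi_a\|_2\le e^{\ell/2},\qquad \|\mathbb E\psi_a-\psi(\cdot-\zeta(F))\|_2\le1/k\qquad(a=1,2).$$
Neither bound involves the number of coordinates.

Define $T$ as $\operatorname{Re}\int\Psi\psi_1\overline{\psi_2}$, averaged over the Poisson variables. Cauchy–Schwarz gives $|T|\le e^\ell$. By independence, $\mathbb ET=\operatorname{Re}\int\Psi\,(\mathbb E\psi_1)\overline{(\mathbb E\psi_2)}$, which is within $3/k$ of the integral in (14). Substituting the value of $\tau$ completes the proof. ∎

### B.6 Proof of Corollary 5

For (a), take $\ell=k$. Both populations give $T$ the same mean.

For (b), average each statistic $T$ over the $n$ auctions. The expected maximum sampling error is at most $2e^\ell\sqrt{d/n}$. If $n/d\ge k^4$, take $\ell=\max\{1,\min\{k,\frac14\log(n/d)\}\}\ge c\ell_*$. The sampling error is then at most $C/k$, which the bias bound absorbs. Otherwise $\ell_*\le CL$, and we take $\ell=1$. ∎

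### B.7 Proof of Theorem 6

**Upper bound.** Round values down to multiples of $1/k$. The original distribution lies, in stochastic order, between the rounded distribution and its shift by $1/k$. That shift raises ironed virtual values by $1/k$. Hence rounding changes $O_m$ by at most $1/k$. Now apply Corollary 5(b) with $J=k+1$ and $d=1$, and truncate the estimate to $[0,1]$.

**Lower bound.** Items whose values are all $0$ or all $1$ reduce the problem to estimating a Bernoulli mean. This gives the term $n^{-1/2}$. For the other term, let $C_1$ be a large constant and put
$$j=\max\Big\{\lceil8\sqrt m\rceil,\ \min\big\{k+1,\lceil C_1\sqrt{k\log(2kn)}\rceil\big\}\Big\}.$$

Consider the nodes $t_r=\pi r/(2j)$ on the circle, and choose an even node $t_*\in[1/(2\sqrt m),1/\sqrt m]$. Give $t_r$ the mass $\mathcal F_j(t_r-t_*)/(2j)$, where $\mathcal F_j$ is now a function of the angle. Let $\nu_0$ and $\nu_1$ be the images, under $q=\sin^2(t/2)$, of the masses on the even and the odd nodes.

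Each set of $2j$ nodes integrates trigonometric polynomials of degree below $2j$ exactly. So $\nu_0$ and $\nu_1$ are probability measures with equal moments up to order $j$. The point $q_*=\sin^2(t_*/2)\le1/(4m)$ has $\nu_0$-mass at least $1/2$. Its distance $\Delta$ to the nearest image of an odd node satisfies
$$c/(j\sqrt m)\le\Delta\le q_*.$$

Let $a=1/(2m)$. For $0\le y\le2q_*$, define $x$ by $x/(1-x)=(1-a)y/a$. Given the state $q$, let a value equal $x$ with probability $a$, equal $1$ with probability $(1-a)q$, and equal $0$ otherwise. Myerson's formula gives
$$O_m=1-(1-(1-a)q)^m+\kappa_y\,h(q)\,(y-q)_+,\qquad \kappa_y=\frac{1-a}{a+(1-a)y}\ge\frac m2,$$
where
$$h(q)=(1-(1-a)q)^m-\big((1-a)(1-q)\big)^m\ge0.$$
Here $\kappa_y(y-q)$ is the virtual value of $x$, and $h(q_*)\ge ma(1-a-q_*)^{m-1}\ge1/8$.

Let $\Gamma(y)=\int O_m\,d(\nu_0-\nu_1)$. The second difference of $(\Gamma(y)-\Gamma(0))/\kappa_y$ at the points $q_*-\Delta$, $q_*$, $q_*+\Delta$ equals
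$$\int h(q)\,(\Delta-|q-q_*|)_+\,d(\nu_0-\nu_1)\ge\Delta/16.$$
Hence some $y$ satisfies $|\Gamma(y)|\ge cm\Delta\ge c\sqrt m/j$.

Fix this $y$ and draw $q$ from $\nu_0$ or from $\nu_1$. The values in one auction can be simulated from a $\mathrm{Bin}(k,q)$ count. On polynomials of degree at most $k$, the measure $\nu_0-\nu_1$ acts as $\langle f\,\cdot\rangle$, where $f$ is a cosine polynomial with frequencies above $j$ and coefficients bounded by $4$. By (3), the two laws of one auction satisfy
$$\mathrm{TV}\le C\sqrt{k\lambda_k(j)}\le\frac1{2n},$$
provided $C_1$ is large. The two data sets are thus within total variation $1/2$. Le Cam's two-point bound gives an error of at least $c\sqrt m/j\ge c\min\{1,\sqrt{m/(k\ell_*)}\}$.

Finally, taking $j=\max\{\lceil8\sqrt m\rceil,k+1\}$ makes the two $k$-bidder laws identical, which proves the last assertion. ∎
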